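# Spline Degree and Knot Spacing in Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the one-step estimate of a center of symmetry, based on a maximum likelihood logspline fit, is adaptive when only finite Fisher information is assumed. The knots have equal spacing $h$ and cover a range growing like $n^{o(1)}$. For splines of degree two or more the answer is no. There is a positive, infinitely differentiable density at which every choice of $h\ge n^{-\beta}$, $\beta<1/2$, made from the absolute residuals fails. For linear splines the answer depends on how widely one searches. Let $h$ be selected from $[h_n^-,h_n^+]$, where $n^{-\beta}\le h_n^-\le h_n^+\to0$ and $\beta<1/4$. Adaptation to all symmetric densities with finite information is then possible if and only if $h_n^+/h_n^-$ grows at least as a power of $n$. It is achieved by choosing the fit with the smallest estimated information.

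*Key words and phrases.* Adaptation, logsplines, score estimation, smoothing parameter selection.

## 1. Introduction

Stein (1956) suggested that a center of symmetry can be estimated as well without knowledge of the density as with it. Stone (1975) confirmed this with a kernel estimate of the score, and Beran (1978) and Bickel (1982) gave other constructions. These results need no smoothness beyond finite Fisher information.

Faraway (1992) fitted a quadratic spline to the log-density by maximum likelihood and used its derivative as the score. He proved adaptiveness for deterministic knot sequences under his Condition A(iii). It requires that the knot spacing times the supremum of $|(\log f)'''|$ over the range of the knots tend to zero. He regarded the condition as somewhat artificial, and he named the order of the splines and the selection of the knots as matters for further study. We show that for equally spaced knots these two matters decide whether the condition can be removed.

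The standard theory of logsplines, due to Stone (1990) and Barron and Sheu (1991), treats densities bounded away from zero on a compact interval. The difficulty here comes from the places where the density is small. Jin (1992) obtained adaptive estimates with empirically selected knots by fitting splines to the score itself, in the manner of Cox (1985), which is a linear problem. The closest negative result that we know is Proposition 6 of Feng, Kao, Xu and Samworth (2024). They show that the Kullback–Leibler projection on the log-concave densities can give a poor M-estimate. That model is fixed and misspecified, whereas ours is a sieve which can approximate the true score.

We find that for degree two or more, Condition A(iii) cannot be dropped, even if the data choose the spacing. In our example, Faraway's one-step estimate with a spacing that tends to zero no faster than $n^{-\beta}$, $\beta<1/3$, is not even $n^{1/2}$-consistent. For degree one, finite information is enough, but only if the spacing is selected from a wide range, and we determine how wide. That some estimate adapts to all such densities is Stone's theorem. What is new is the determination of when a maximum likelihood logspline does so.

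Section 2 defines the estimates. Section 3 treats degree two and above, and Section 4 treats degree one. The proofs are in the Appendix.

## 2. The estimates

Let $\mathcal F$ be the class of even, absolutely continuous densities with $I=\int f'^2/f<\infty$. Put $\rho=f'/f$, with $\rho=0$ where $f=0$. We observe $X_1,\dots,X_n$ i.i.d. with density $f(x-\theta)$. An estimate is *adaptive at $f$* if $n^{1/2}(\hat\theta-\theta_n)\Rightarrow N(0,1/I)$ under every sequence $\theta_n=\theta+O(n^{-1/2})$.

Let $\tilde\theta$ be an $n^{1/2}$-consistent estimate with values in $n^{-1/2}\mathbb Z$, for instance the rounded Hodges–Lehmann estimate. Set $T_j=X_j-\tilde\theta$, and let $P_n$ put mass $1/(2n)$ at each of the points $\pm T_j$. We write $P\varphi=\int\varphi f$ and $\|\varphi\|^2=P\varphi^2$.

Fix a sequence $M_n\to\infty$ with $M_n=n^{o(1)}$. A *grid* consists of the knots
$$t_i=-M+ih,\quad i=0,\dots,k,\qquad h=2M/k,\qquad M_n\le M\le 2M_n .$$
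The intervals between successive knots are *cells*. Among the even splines of degree $d$ with these simple knots, let $s$ maximize
$$\int_{[-M,M]}s\,dP_n-\int_{-M}^Me^s\,dx. \tag{2.1}$$
The fitted score is $\psi=s'$ on $[-M,M]$ and $\psi=0$ elsewhere. We call this the *truncated* fit.

For $d\ge2$ we also consider the fit with *linear tails*. Here $s$ is continued linearly beyond $\pm M$ with a continuous derivative, both integrals in (2.1) extend over the line, and $\psi=s'$ everywhere. With $d=2$ and $k$ even, this is the fit in Section 2 of Faraway (1992). Both fits satisfy
$$\int Be^s\,dx=P_nB \tag{2.2}$$
for each B-spline $B$ supported in $[-M,M]$.

The one-step estimate is
$$\hat\theta=\tilde\theta-\frac1{nD}\sum_{j=1}^n\psi(T_j). \tag{2.3}$$
Faraway takes $D=-P_n\psi'$ and selects the knots by minimizing the estimated variance $\hat V=P_n\psi^2/(P_n\psi')^2$. Another natural choice of $D$ is $\hat I=P_n\psi^2$.

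A *rule* is any measurable choice of the grid and of $D\ne0$ as functions of $|T_1|,\dots,|T_n|$. This covers deterministic choices, minimization of $\hat V$, and criteria such as AIC and BIC.

## 3. Splines of degree two or more

**Theorem 3.1.** *Let $d\ge2$. There is a positive, infinitely differentiable $f\in\mathcal F$ with finite variance, depending only on $d$ and $(M_n)$, with the following properties. Let $0<\beta<1/2$ and $n^{-\beta}\le\eta_n\to0$, and use either fit. With probability tending to one the fit exists for all grids with $h\ge n^{-\beta}$, and:*

*(i) No rule with $h\ge n^{-\beta}$ gives an estimate that is adaptive at $f$.*

*(ii) In probability, uniformly over grids with $n^{-\beta}\le h\le\eta_n$,*
$$\int\psi^2f\to\infty\qquad\text{and}\qquad\frac{(\int\psi f')^2}{I\int\psi^2f}\to0 .$$

*(iii) Suppose that $\beta<1/3$, the tails are linear and $D=-P_n\psi'$. Then every rule with $n^{-\beta}\le h\le\eta_n$ has $\hat V\to\infty$ and $n^{1/2}|\hat\theta-\theta|\to\infty$ in probability.*

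The ratio in (ii) is the efficiency of the M-estimate defined by $\psi$. The theorem does not contradict Faraway's, because the third derivative of $\log f$ grows too quickly for his Condition A(iii).

The mechanism is as follows. Suppose that one cell contains a bump standing on a floor of relative height $\varepsilon$. The likelihood equations keep the spline tame on that cell. On the next cell only the leading coefficient is free, and it must be of order at least $\varepsilon^{-d/(d+1)}$ to remove the excess mass. The floor then contributes at least of order $\varepsilon^{-(d-1)/(d+1)}$ to the squared score. We put such bumps at every scale.

## 4. Linear splines

Now let $d=1$ and use the truncated fit. We consider only grids in which no $\pm T_j$ is a knot. We allow $s(t_i)=-\infty$, which means that $e^s=0$ on the cells adjacent to $t_i$. The maximizer of (2.1) then always exists and is finite on the occupied cells, as shown in the Appendix.

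Let the spacing be restricted to $[h_n^-,h_n^+]$, where
$$n^{-\beta}\le h_n^-\le h_n^+\to0\qquad\text{for some }\beta<1/4. \tag{4.1}$$
The *minimum information rule* takes $D=\hat I$ and selects a grid that minimizes $\hat I$, to within $1/n$, over both $k$ and $M$. Since $\hat I$ is piecewise continuous in $M$, the selection can be made measurable.

**Theorem 4.1.** *Let $d=1$, assume (4.1), and put*
$$\ell=\liminf_{n\to\infty}\frac{\log(h_n^+/h_n^-)}{\log n}.$$

*(i) If $\ell>0$, the minimum information rule is adaptive at every $f\in\mathcal F$, and $\hat I\to I$ in probability.*

*(ii) If $\ell=0$, there is a compactly supported $f\in\mathcal F$ at which no rule with $h\in[h_n^-,h_n^+]$ is adaptive.*

Part (i) needs no condition on the tails, zeros or higher derivatives of $f$. It also shows that the intervals $\hat\theta\pm z_{\alpha/2}(n\hat I)^{-1/2}$ have the nominal asymptotic level. By part (ii), no deterministic spacing satisfying (4.1) works for all $f\in\mathcal F$. Neither does a search within logarithmic factors of such a spacing.

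One minimizes the information because every candidate fits the score well where the density is not small. A bad candidate differs from a good one by adding spurious information elsewhere.

The threshold comes from two estimates. Averaged over $h\in[H,2H]$, the spurious information is at most of order $E(H)\log n$, apart from negligible terms. Here $E$ depends on $f$, and $\sum_jE(2^{-j})\le CI$. A search over a positive multiple of $\log n$ dyadic scales therefore finds one with $E(H)\log n\to0$. Part (ii) shows that a search over $o(\log n)$ scales can fail.

## 5. Conclusion

With equally spaced knots, a lower degree buys a stronger guarantee. Linear logsplines with a wide search adapt under finite information alone. Splines of higher degree need some further assumption, however the spacing is selected in the range of Theorem 3.1.

The results are asymptotic for fixed $f$, and we make no claim about small samples. Theorem 3.1 does not cover spacings of order $n^{-1/2+o(1)}$ or smaller, and we do not know whether the exponent $1/4$ in (4.1) can be raised. Quantile knots and penalized fits are not treated.

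## APPENDIX

We write $c,C$ for positive constants that may change from line to line, and $a\asymp b$ for $ca\le b\le Ca$. The *centered case* is that in which $\theta=0$ and $\tilde\theta$ is replaced by $0$, so that $T_j=X_j$.

The first lemma combines two familiar devices, Le Cam's discretization and conditioning on the absolute residuals. See Bickel (1982) and van der Vaart (1998, Section 25.8).

**Lemma 6.1.** *Let $f\in\mathcal F$ and fix a rule. The hypotheses below refer to the centered case, and the conclusions to the actual residuals.*

*(a) If an event determined by $(T_1,\dots,T_n)$ has probability tending to zero, the same holds for the actual residuals.*

*(b) If $P_n(\psi-\rho)^2\to0$ and $D\to I$ in probability, then $\hat\theta$ is adaptive at $f$.*

*(c) Let $A$ be a symmetric set determined by the $|T_j|$. Suppose that along a subsequence, with probability tending to one,*
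$$\inf_{\sigma\in\mathbb R}P_n[(\rho-\sigma\psi)^21_A]\ge c,\qquad \max_{T_j\in A}\psi(T_j)^2\le o(n)\,P_n[\psi^21_A].$$
*Then $\hat\theta$ is not adaptive at $f$.*

**Proof.** On the event $|\tilde\theta-\theta|\le Cn^{-1/2}$, the estimate $\tilde\theta$ takes at most $2C+1$ values. The laws of the sample at these parameter values are contiguous to its law at $\theta$. This gives (a).

Two standard consequences of finite information are needed. First,
$$n^{-1/2}\sum\rho(T_j)=n^{-1/2}\sum\rho(X_j-\theta)+In^{1/2}(\tilde\theta-\theta)+o_p(1);$$
see Bickel (1982, Section 6). Second, adaptiveness is equivalent to
$$n^{1/2}(\hat\theta-\theta)=-I^{-1}n^{-1/2}\sum\rho(X_j-\theta)+o_p(1);$$
see van der Vaart (1998, Lemma 8.14). So (2.3) is adaptive if and only if
$$R_n=n^{-1/2}\sum(\rho-\sigma\psi)(T_j)\to0\quad\text{in probability},\qquad\sigma=I/D .$$

In the centered case, given the $|T_j|$, the terms of $R_n$ have fixed moduli and independent fair signs. The conditional variance is $P_n(\rho-\sigma\psi)^2$. With (a), this proves (b).

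For (c), let $v^2\ge c$ be the conditional variance of the sum of the terms with $T_j\in A$. We have
$$|\sigma|(P_n[\psi^21_A])^{1/2}\le v+(P_n\rho^2)^{1/2}=O_p(v),\qquad \max_j|\rho(T_j)|=o_p(n^{1/2}).$$
Hence the largest of these terms is $o_p(v)$. Condition also on the other signs and apply the Berry–Esseen theorem. It gives $\Pr(|R_n|\le\varepsilon_n)\to0$ along the subsequence for every $\varepsilon_n\to0$. Now use (a). □

From here on we work in the centered case. Put $\nu=(\log n)^2/n$. With probability tending to one,
$$|P_n(J)-P(J)|\le(\nu P(J))^{1/2}+\nu \tag{6.1}$$
for all unions $J$ of at most two intervals. This follows from Bernstein's inequality for endpoints at the $i/n$ quantiles, a union bound and bracketing. We assume throughout that (6.1) holds and that $n$ is large. If $\varphi$ vanishes off such a set $J$ and has total variation $V$, integration by parts gives
$$|(P_n-P)\varphi|\le V\{(\nu P(J))^{1/2}+\nu\}. \tag{6.2}$$

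Both counterexamples use the same bumps. Let $g\not\equiv0$ be the square of a smooth function supported in $[-1/32,1/32]$, and put
$$c_1=100d,\qquad c_2=120d,\qquad c_3=140d+\tfrac12 .$$
These numbers have the following property.

**(G)** *If $2^{-j}\le h<2^{1-j}$ and $z\in\mathbb R$, one of the points $z+2^{-j}c_l$ is at distance at least $h/16$ from every knot.*

Otherwise $2^{-j}(c_1-2c_2+c_3)/h$ would be at distance less than $1/4$ from an integer, whereas it lies in $(1/4,1/2]$. The corresponding bump $g(2^j(x-z)-c_l)$ is thus supported at distance at least $h/32$ from the knots.

### Degree two or more

**Lemma 6.2.** *Let $d\ge2$, $A\ge1$ and $N=3d+1$. On $[-N,N]$ let $p=p_0+p_1$, where $\varepsilon/A\le p_0\le A\varepsilon$ and $0\le p_1\le A$. Suppose that $p_1$ vanishes off $[0,1]$ and is at least $1/A$ on an interval of length $1/A$. Let $s$ be a spline of degree $d$ with integer knots such that*
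$$\Big|\int B(e^s-p)\Big|\le\varepsilon$$
*for every B-spline supported in $[-N,N]$. Then for $\varepsilon\le\varepsilon_0(d,A)$,*
$$\int_{-N}^Ns'^2p\ge c(d,A)\,\varepsilon^{-(d-1)/(d+1)}.$$

**Proof.** Put $\tau=\varepsilon^{-d/(d+1)}$. Since $p\ge\varepsilon/A$ and norms on a finite-dimensional space are equivalent, it suffices to show that $\sup|s'|\ge c\tau$. We may assume $\sup|s'|\le\tau$.

Let $B_i$ have support $[i,i+d+1]$, with $\sum B_i=1$, and write $s=\sum a_iB_i$. Some $B_i$ has $\int B_ie^s\asymp1$, so $|s|\le C$ at some point. Hence $|s|\le C\tau$ on $[-N,N]$ and $|a_i|\le C\tau$. We also have $\int_0^1e^s\le C$.

The spline $\varphi=\sum_{i=-2d}^da_iB_i$ equals $s$ on $[-d,d+1]$ and vanishes off $[-2d,2d+1]$. The B-splines that are active on $[-2d,-d]\cup[d+1,2d+1]$ vanish on $[0,1]$, so $e^s$ has mass $O(\varepsilon)$ on that set. Therefore
$$\int sp_1=\int\varphi p+O(\varepsilon\tau)=\int\varphi e^s+O(\varepsilon\tau)=\int_{-d}^{d+1}se^s+O(\varepsilon\tau)\ge-C .$$
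Also $\int s_+p_1\le A\int_0^1e^s\le C$. Thus $\int|s|p_1\le C$, and the polynomial $s_0$ that agrees with $s$ on $[0,1]$ has bounded coefficients.

On $[1,2]$ we have $s(x)=s_0(x)-\lambda(x-1)^d$ for some $\lambda$, and $B_1(x)=(x-1)^d/d!$. Since $\int B_1e^s\le C\varepsilon$,
$$\int_0^1y^de^{-\lambda y^d}dy\le C\varepsilon .$$
This forces $\lambda\ge c\tau$. Hence $|s'(2)|\ge d\lambda-C\ge c\tau$. □

We now construct the density. For a sufficiently large $j_0$ and $j\ge j_0$, put
$$z_j=\Big\lfloor\min\Big(\log j,\ \inf_{n\ge2^j}M_n-1\Big)\Big\rfloor .$$
Then $z_j\uparrow\infty$. *Block $j$* is the interval $z_j+2^{-j}[80d,160d]\subset z_j+[0,1/4]$. It lies in $[0,M_n]$ whenever $2^j\le n$.

Choose a smooth even function $\zeta$ with values in $(0,1]$ and bounded derivative, such that $\zeta(x)\le2^{-j}$ for $|x|\ge z_j$. Put $\Delta(x)=\frac1{10}(\sin^2\pi x+\zeta(x)^2)^{1/2}$, which is a Lipschitz function. With a normalizing constant $C_0$, define
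$$f(x)=\frac{C_0}{(1+x^2)^2}\Big[\frac{\Delta(x)}{\log^{11}(1/\Delta(x))}+\sum_{j\ge j_0}j^{-2}2^{-j}\sum_{l=1}^3g\big(2^j(|x|-z_j)-c_l\big)\Big]. \tag{6.3}$$
The sum is locally finite, so $f$ is positive and smooth. Its variance is finite.

To see that $I<\infty$, recall that $\int p'^2/p$ is subadditive in $p\ge0$. Each bump at scale $j$ contributes $O(j^{-2})$. For the first term in brackets, $p'^2/p\le C/\{\Delta\log^{11}(1/\Delta)\}$. This has uniformly bounded integrals over unit intervals, because $\Delta\ge|\sin\pi x|/10$. Finally, the factor $(1+x^2)^{-2}$ is integrable and has a bounded logarithmic derivative.

On block $j$ we have $\Delta\asymp2^{-j}$. The ratio of the floor to the height of the bumps there is thus of order $j^{-9}$.

**Lemma 6.3.** *Let $f$ be given by (6.3) and let $\beta<1/2$. The following hold with probability tending to one, uniformly over grids with $h\ge n^{-\beta}$.*

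*(a) The fit exists, $P_n\psi^2=(1+o(1))\|\psi\|^2$, and $\sup\psi^2\le o(n)\|\psi\|^2$. If $\beta<1/3$, then also $|(P_n-P)\psi'|\le o(1)\|\psi\|$, with $\psi'$ taken cell by cell.*

*(b) For each $\delta>0$ there is a constant $\eta>0$ such that $h\le\eta$ implies*
$$\|\psi\|\ge1/\delta,\qquad|P\psi\rho|+|P_n\psi\rho|\le\delta\|\psi\| .$$

**Proof.** (a) Put $h'=\min(h,1/4)$. Each cell $Q$ contains an interval of length $h'/4\ge n^{-o(1)}h$ at distance at least $h'/4$ from the integers. On this interval $\Delta\ge c\max(h',\sup_Q\Delta)$. Since $f\le C\Delta$ everywhere, we get $f\ge n^{-o(1)}\max(h',\sup_Qf)$ on the interval. Write $\psi_Q=\sup_Q|\psi|$. As $\psi$ is a polynomial on $Q$,
$$P(Q)\ge n^{-2\beta-o(1)},\qquad\psi_Q^2P(Q)\le n^{o(1)}\int_Q\psi^2f. \tag{6.4}$$
These bounds also hold on the two tails, where $\psi$ is constant, and we count the tails as cells.

By (6.1), each cell contains more than $d$ atoms of $P_n$. So no nonzero spline vanishes at all the atoms. The empirical moments are therefore interior to the moment set of the regular exponential family in question, and the fit exists.

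The bound on $\sup\psi^2$ follows from (6.4). A polynomial of bounded degree has variation on $Q$ at most a constant times its supremum. So (6.2) gives
$$|(P_n-P)\psi^2|\le C\sum_Q\psi_Q^2(\nu P(Q))^{1/2}\le n^{\beta-1/2+o(1)}\|\psi\|^2 .$$
For a fixed smooth $\varphi$ with compact support, the same argument and the Cauchy–Schwarz inequality give
$$h|(P_n-P)\psi'|+|(P_n-P)\psi\varphi|\le C\sum_Q\psi_Q(\nu P(Q))^{1/2}\le n^{(\beta-1)/2+o(1)}\|\psi\|. \tag{6.5}$$
This proves (a).

(b) Let $2^{-j}\le h<2^{1-j}$. By (G), some cell $[t,t+h]$ contains a whole bump of block $j$. Put
$$\alpha=(1+z_j^2)^{-2}j^{-2}2^{-j},\qquad\varepsilon=j^{-9}.$$
We apply Lemma 6.2 to $p(y)=f(t+hy)/\alpha$ and the spline $s(t+hy)-\log\alpha$. The range $|y|\le3d+1$ lies inside the block and meets no other bump. By (2.2) and (6.2), the error in the moments is at most
$$C\{\nu/(\alpha h)\}^{1/2}\le n^{\beta-1/2+o(1)}\le\varepsilon .$$
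Since $(d-1)/(d+1)\ge1/3$ and $z_j\le\log j$, we obtain
$$\|\psi\|^2\ge c\,\alpha h^{-1}\varepsilon^{-1/3}\ge cj/\log^4j. \tag{6.6}$$
This tends to infinity as $h\to0$.

Now choose a smooth compactly supported $\varphi$ with $\|\rho-\varphi\|<\delta/4$. Near its support $f\asymp1$, so $P_nB\asymp h$ for each B-spline there. By (2.2), $|s|\le C$ somewhere in the support of each such B-spline. Hence $|s|\le C(1+h^{1/2}\|\psi\|)$ on the support of $\varphi$, and
$$|P\psi\varphi|=\Big|\int s\,(\varphi f)'\Big|\le C_\varphi(1+h^{1/2}\|\psi\|).$$
By (6.6), this is at most $\delta\|\psi\|/8$ for small $h$. Combine this with (6.5), the Cauchy–Schwarz inequality and the law of large numbers for $P_n(\rho-\varphi)^2$. □

**Proof of Theorem 3.1.** Existence and part (ii) follow from Lemmas 6.3 and 6.1(a).

For (i) we use Lemma 6.1(c) with $A=\mathbb R$. Its second hypothesis holds by Lemma 6.3(a). Take $\eta$ from Lemma 6.3(b) with $\delta=I^{1/2}/2$. For $h\le\eta$, with probability tending to one,
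$$\inf_\sigma P_n(\rho-\sigma\psi)^2=P_n\rho^2-\frac{(P_n\psi\rho)^2}{P_n\psi^2}\ge I/2 .$$

For $h>\eta$, consider the intervals $K_l=z_j+2^{-j}[c_l-1,c_l+1]$, $l=1,2,3$. As $j\to\infty$, the oscillation of $\log f$ on $K_l$ tends to infinity, while its oscillation on the last quarter of $K_l$ stays bounded. So we can fix $j$ such that block $j$ is shorter than $\eta$ and $\log f$ is not a polynomial of degree at most $d$ on any $K_l$. The block contains at most one knot, so $\psi$ is a polynomial of degree less than $d$ on some $K_l$. By the law of large numbers, the $L^2(P_n)$ distance on $K_l$ from $\rho$ to these polynomials has a positive limit. This verifies the first hypothesis and proves (i).

In (iii), $\psi$ is bounded and Lipschitz, so $P\psi'=-P\psi\rho$. Lemma 6.3 then gives $\hat V\to\infty$. Moreover,
$$n^{1/2}|\hat\theta-\tilde\theta|=\hat V^{1/2}|Z_n|,\qquad Z_n=\sum\psi(T_j)\Big/\Big\{\sum\psi(T_j)^2\Big\}^{1/2}.$$
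In the centered case $Z_n\Rightarrow N(0,1)$, by conditioning on the $|T_j|$ and Lemma 6.3(a). Hence $\hat V^{1/2}|Z_n|\to\infty$ in probability. Lemma 6.1(a) and the $n^{1/2}$-consistency of $\tilde\theta$ complete the proof. □

### Degree one

Let $B_i$ be the hat function with $B_i(t_i)=1$. If both cells adjacent to $t_i$ are empty, (2.1) is maximized by $s(t_i)=-\infty$. In the remaining nodal values the criterion is strictly concave. Each occupied cell contributes a term that is bounded above and tends to $-\infty$ as its pair of end values leaves bounded sets, because the atoms are interior to the cell. Empty cells contribute nonpositive terms. So the fit exists and is unique.

Since $s$, $P_n$ and $f$ are even, we may join $-M$ to $M$ and extend their restrictions to $[-M,M]$ periodically. Knots are then indexed by $\mathbb Z$. Put
$$m_i=P_nB_i,\qquad F_i=P_n(t_i,t_{i+1}),\qquad u_i=he^{s(t_i)},$$
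$$\lambda_i=\log(u_{i+1}/u_i),\qquad y_i=\log(m_{i+1}/m_i).$$
Thus $\psi=\lambda_i/h$ on an occupied cell $(t_i,t_{i+1})$, and $u_i>0$ exactly when $m_i>0$. The likelihood equations are
$$m_i=\Phi(u_i,u_{i-1})+\Phi(u_i,u_{i+1}),\qquad\Phi(a,b)=\int_0^1(1-x)a^{1-x}b^xdx. \tag{6.7}$$
The function $\Phi$ is nondecreasing in each argument, and $\Phi(a,a)=a/2$. For $b=ae^{-\lambda}$ with $0\le\lambda\le\infty$,
$$\Phi(a,b)\asymp\frac a{1+\lambda},\qquad\Phi(b,a)\asymp\frac a{(1+\lambda)^2}. \tag{6.8}$$

The next lemma takes the place of the exponential decay of inverse band matrices (Demko, 1977) in the theory of linear spline projections.

**Lemma 6.4.** *There are absolute constants $c,C,L$ and $q\in(1,2)$ with the following properties.*

*(a) If $v,p$ are adjacent and $u_p=e^\lambda u_v>0$ with $\lambda\ge0$, then*
$$cu_p\le(1+\lambda)^2m_v\le C\max(u_{v-1},u_{v+1}).$$

*(b) If $m_{i-1},m_{i+1}\le Am_i$, then $u_i\ge c_Am_i$, where $c_A>0$ depends only on $A$.*

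*(c) If $m_{i-1},\dots,m_{i+2}$ are positive and within a factor $2$ of each other, then $|\lambda_i|\le L$.*

*(d) If $|\lambda_{i-1}|,|\lambda_i|,|\lambda_{i+1}|\le L$, then*
$$|\lambda_i|\le\max\{C|y_i|,\ |\lambda_{i-1}|/q,\ |\lambda_{i+1}|/q\}.$$

*(e) With $b_j=m_j+m_j^2/(m_{j-1}+m_{j+1})$ and $0/0=0$,*
$$u_i\le C\max_j2^{-|i-j|}b_j .$$

**Proof.** (a) Let $U=\max(u_{v-1},u_{v+1})$. Then $\Phi(u_v,u_p)\le m_v\le2\Phi(u_v,U)$. Apply (6.8).

(b) We may assume $m_i>0$. Let $U=\max(u_{i-1},u_{i+1})$. If $U\le u_i$, then $m_i\le u_i$. Otherwise write $U=e^\lambda u_i$. By (6.8) and (a),
$$\frac{cU}{1+\lambda}\le\Phi(U,u_i)\le Am_i\le\frac{CAU}{(1+\lambda)^2}.$$
Hence $\lambda\le CA$ and $m_i\le U\le e^{CA}u_i$.

(c) Let $a\ge b$ be the two numbers $u_i,u_{i+1}$. By (b), $b\ge cm_i$. So $2m_i\ge\Phi(a,b)\ge cm_ie^{|\lambda_i|}/(1+|\lambda_i|)$.

(d) Put $\phi(\lambda)=\int_0^1(1-x)e^{\lambda x}dx$, so that $0\le(\log\phi)'\le1$. By (6.7),
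$$y_i=\lambda_i+\log\frac{\phi(-\lambda_i)+\phi(\lambda_{i+1})}{\phi(-\lambda_{i-1})+\phi(\lambda_i)}. \tag{6.9}$$
The function
$$\kappa(\lambda)=\lambda+\log\frac{\phi(-\lambda)}{\phi(\lambda)}=\log\frac{\int_0^1xe^{\lambda x}dx}{\int_0^1(1-x)e^{\lambda x}dx}$$
is positive for $\lambda>0$ and has $\kappa'(0)=1/3$. So $\kappa(\lambda)\ge c_0\lambda$ on $[0,L]$ for some $c_0\in(0,1)$. Take $q=1+c_0/4$.

By reflection, assume $\lambda_i=\lambda>0$. If $|\lambda_{i\pm1}|\le q\lambda$, then
$$y_i\ge\lambda+\log\frac{\phi(-q\lambda)}{\phi(q\lambda)}\ge\kappa(\lambda)-2(q-1)\lambda\ge c_0\lambda/2 .$$

(e) Choose $j$ to maximize $2^{-|i-j|}u_j$. Then $u_l\le4u_j$ for $|l-j|\le2$, and it suffices to show that $u_j\le Cb_j$. We may suppose $u_j>2m_j$.

For $v=j\pm1$ we have $\Phi(u_j,u_v)\le m_j$. Hence $u_v<u_j$ and $1+\log(u_j/u_v)\ge cu_j/m_j$. Part (a) gives $m_v\le Cm_j^2/u_j$, which is trivial if $u_v=0$. Add the two inequalities. □

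From now on $f\in\mathcal F$ is arbitrary and $h\in[h_n^-,h_n^+]$. The definitions that follow use the original $f$ on the line. This is harmless, because any value taken by the periodic extension within distance $r$ of $t\in[-M,M]$ is also taken by $f$ within distance $r$ of $t$.

For $l\in\mathbb Z$, consider those components $J$ of $\{q^{l/2}<f<q^{(l+1)/2}\}$ at whose two ends $f$ takes different values. Write $f_J=q^{l/2}$, and let $x_J$ be the midpoint of $J$. These intervals are bounded and disjoint. By the Cauchy–Schwarz inequality, $\int_J\rho^2f=4\int_J\{(f^{1/2})'\}^2\ge cf_J/|J|$. Therefore
$$\sum_Jf_J/|J|\le CI. \tag{6.10}$$
Put
$$\Psi_h(t)=\sum_Jf_J\,2^{-(|t-x_J|+|J|/2)/h}.$$

For $0\le i<k$, call cell $i$ *regular* if $\max f\le q\min f$ on $[t_i-4h,t_i+4h]$ and $hf(t_i)\ge\nu\log n$. Extend this classification periodically.

We also need to measure how closely the data crowd each knot. For each of the two cells $Q$ adjacent to $t_i$, form the ratio
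$$hP_n(Q)\Big/\int_Q|x-t_i|\,dP_n,$$
taken as $1$ if $Q$ is empty. Let $W_i\ge2$ be the sum of the two ratios, and put
$$W=\sum_{i=0}^kW_i,\qquad S=h^{-1}\sum_{i=0}^kW_i\Psi_h(t_i)+h^{-2}\nu W^2\log n .$$

**Lemma 6.5.** *Summing over the irregular cells with $0\le i<k$, and taking $\lambda_i^2F_i=0$ for empty cells,*
$$h^{-2}\sum\{\lambda_i^2F_i+hf(t_i)\}\le CS .$$

**Proof.** We first bound $b_j$. Let $F=F_{j-1}+F_j$, let $\bar f$ be the supremum of the density on these two cells, and let $\mu=h^{-1}\int_{|x-t_j|<h}|x-t_j|\,dP_n$. Then $m_j\le F$, $m_{j-1}+m_{j+1}\ge\mu$ and $F/W_j\le\mu\le F$. Hence $b_j\le2F^2/\mu$.

If $F<8\nu$, this is at most $16\nu W_j$. Otherwise put $a=F/(16h\bar f)$. By (6.1), $P_n(J)\le2P(J)+2\nu$. This shows that $a<1$ and that the mass within $ah$ of $t_j$ is at most $F/2$. So $\mu\ge aF/2$ and $b_j\le64h\bar f$.

Write $f^*(t)=\sup_x2^{-|x-t|/h}f(x)$. Lemma 6.4(e) now gives
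$$u_l\le C\{hf^*(t_i)+\nu W\}\qquad\text{for }|l-i|\le2 .$$
Suppose that cell $i$ is occupied, and label its ends $p,v$ so that $u_p\ge u_v$. On the cell $B_v(x)=|x-t_p|/h$, so $F_i\le W_pm_v$. By Lemma 6.4(a),
$$\lambda_i^2F_i\le C(W_i+W_{i+1})\{hf^*(t_i)+\nu W\}.$$
Since $f\le f^*$ and $\Psi_h(t_i)\le2\Psi_h(t_{i+1})$, it remains to show that an irregular cell has
$$hf^*(t_i)\le C\{h\Psi_h(t_i)+\nu\log n\}.$$

Given $x$, put $r=\max(4h,|x-t_i|)$. Suppose that $\max f>q\min f$ on $[t_i-r,t_i+r]$. Then this interval contains some $J$ with $f_J\ge f(x)/q$, so $2^{-|x-t_i|/h}f(x)\le16q\Psi_h(t_i)$. In the contrary case the cell can be irregular only because $hf(t_i)<\nu\log n$, and then $hf(x)\le q\nu\log n$. □

**Lemma 6.6.** *Let $K$ be a symmetric finite union of compact intervals on which $f>0$. Uniformly over grids with $h\in[h_n^-,h_n^+]$:*

*(a) $P_n[\psi^21_{K^c}]\le C\int_{K^c}\rho^2f+CS+o(1)$, where $C$ does not depend on $K$.*

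*(b) $P_n[(\psi-\rho)^21_K]\to0$ in probability, and $|\psi|\le L/h$ on $K$.*

**Proof.** For a regular cell, (6.2) shows that $m_{i-2},\dots,m_{i+3}$ are of order $hf(t_i)$ and within a factor $2$ of each other. Also $F_i\le Chf(t_i)$. By Lemma 6.4(c), $|\lambda_l|\le L$ for $|l-i|\le1$. Furthermore,
$$|m_{i+1}-m_i|\le h\int_{t_i-h}^{t_i+2h}|f'|+C\{\nu hf(t_i)\}^{1/2},$$
with the integral understood periodically. Put $\sigma_i=hf(t_i)y_i^2$ for regular cells and $\sigma_i=hf(t_i)$ for the others. The Cauchy–Schwarz inequality gives
$$\sigma_i\le Ch^2\int_{t_i-h}^{t_i+2h}\rho^2f+C\nu\qquad\text{for regular }i. \tag{6.11}$$
In all cases $\sigma_i\le Chf(t_i)$. Since $f$ has bounded variation, the sum of the $\sigma_i$ over a period is bounded.

Let $e_i=hf(t_i)\min(\lambda_i^2,L^2)$, reading the minimum as $L^2$ if $\lambda_i$ is undefined. Then for every $i$,
$$e_i\le\max\{C\sigma_i,\ e_{i-1}/q,\ e_{i+1}/q\}.$$
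This follows from Lemma 6.4(d) for regular cells and is trivial for the others. At an index $j$ maximizing $q^{-|i-j|/2}e_j$ we have $e_{j\pm1}\le q^{1/2}e_j$, and hence $e_j\le C\sigma_j$. Consequently
$$e_i\le C\sum_jq^{-|i-j|/2}\sigma_j. \tag{6.12}$$
When (6.12) is summed over a period, the terms with $|i-j|>h^{-1/2}$ contribute $o(h^2)$.

(a) A regular cell contributes $h^{-2}\lambda_i^2F_i\le Ch^{-2}e_i$ to $P_n\psi^2$. Sum (6.12) over the cells that meet $K^c$, and use (6.11) and Lemma 6.5. The resulting integral of $\rho^2f$ is over a shrinking neighborhood of $K^c$, and $k\nu/h^2\le S$. Lemma 6.5 also bounds the contribution of the irregular cells.

(b) Take compact sets $K\subset K_1\subset K_2\subset\{f>0\}$, each interior to the next. All cells near $K_2$ are regular, which gives the bound on $|\psi|$. Since $\nu=o(h^3)$, (6.11) and (6.12) give $\sum\lambda_i^2=O(h)$ over the cells that meet $K_2$. Thus $\psi$ is bounded in $L^2(K_2)$, and $\max|\lambda_i|\to0$ there. Expanding (6.9),
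$$y_i=\tfrac16(\lambda_{i-1}+4\lambda_i+\lambda_{i+1})+O(\lambda_{i-1}^2+\lambda_i^2+\lambda_{i+1}^2).$$

Uniformly on $K_2$ we also have $y_i/h=(1+o(1))(m_{i+1}-m_i)/\{h^2f(t_i)\}$. Up to an error $O((\nu/h^3)^{1/2})$, the quantity $(m_{i+1}-m_i)/h^2$ is an average of $f'$ over $[t_i-h,t_i+2h]$ with weight at most $1/h$. As $f'\in L^2$, the step function with values $y_i/h$ tends to $\rho$ in $L^2(K_1)$.

Define $A_h\varphi(x)=\{\varphi(x-h)+4\varphi(x)+\varphi(x+h)\}/6$. We have shown that $A_h(\psi-\rho)\to0$ in $L^2(K_1)$. Let $\chi$ be a Lipschitz function that equals $1$ near $K$ and is supported in the interior of $K_1$. Then $A_h\{\chi(\psi-\rho)\}\to0$ in $L^2(\mathbb R)$. The Fourier multiplier of $A_h$ is at least $1/3$, so $\psi\to\rho$ in $L^2$ near $K$.

To pass to $P_n$, approximate $\rho$ in $L^2(K_2)$ by a continuous function $\varphi$. Let $\varphi_h$ equal $\varphi(t_i)$ on cell $i$. Since $F_i\le Ch$, the quantity $P_n[(\psi-\varphi_h)^21_K]$ is at most a constant times $\int(\psi-\varphi_h)^2dx$ over the cells meeting $K$. Finally, $\varphi_h\to\varphi$ uniformly on $K$, and the law of large numbers applies to $(\varphi-\rho)^21_K$. □

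The sum over scales in the next proof is an elementary analogue of the square function estimates of Dorronsoro (1985) and Jones (1990).

**Lemma 6.7.** *If $\ell>0$, there are grids with $h\in[h_n^-,h_n^+]$, depending on $f$ and the data, for which $S\to0$.*

**Proof.** Put $E(H)=H^{-1}\sum_Jf_J2^{-|J|/(4H)}$. By (6.10),
$$\sum_{j\in\mathbb Z}E(2^{-j})\le C\sum_Jf_J/|J|\le CI .$$
At least $c\log n$ dyadic numbers $H$ satisfy $[H,2H]\subset[h_n^-,h_n^+]$. Since $h_n^+\to0$, the sum of $E(H)$ over them tends to zero. So we can choose one of them with
$$E(H)\log n\to0. \tag{6.13}$$

For $h\in[H,2H]$, let $k$ be the least odd integer with $M=kh/2\ge M_n$. The knots then belong to $(\mathbb Z+\frac12)h$. There are at most $2x$ positive half-integers not exceeding $x$. A change of variables therefore gives, for any function $\gamma\ge0$,
$$\int_H^{2H}\sum_{l\in\mathbb Z}\gamma\big((l+\tfrac12)h\big)\frac{dh}h\le\frac2H\int\gamma(t)\,dt. \tag{6.14}$$
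Discard those $h$ for which an atom of $P_n$ is within $n^{-2}$ of a knot. By (6.14), they have $dh/h$ measure at most $8/(nH)\to0$.

We now bound $W_i$ by a function of $t_i$ that does not depend on $h$. Here $P_n$ is the original measure on the line. For $a\in(H/4)\mathbb Z$ and $t\in[a,a+H/4)$, put $a'=a+H/2$ and
$$G(t)=\int_{(t,a']}(x-t)\,dP_n,\qquad w^+(t)=8+\frac{6H\,P_n(t,a']}{G(t)+n^{-3}} .$$
Let $t$ be a knot of a retained grid. Atoms in $(a',t+h)$ have $(x-t)/h\ge1/8$. If $(t,a']$ contains an atom, then $G(t)\ge n^{-3}/2$. Hence the ratio for the cell to the right of $t$ is at most $w^+(t)$. Since $G'(t)=-P_n(t,a']$ almost everywhere,
$$\int_a^{a+H/4}w^+\le2H+6H\log(1+n^3H)\le CH\log n. \tag{6.15}$$
By symmetry, the ratio for the cell to the left of $t$ is at most $w^+(-t)$. With $w(t)=w^+(t)+w^+(-t)$ we obtain $W_i\le2w(t_i)$ for $0\le i\le k$. The factor $2$ allows for the joined endpoints.

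We have $\Psi_h\le\Psi_{2H}$, and $\Psi_{2H}$ varies by at most a factor $2$ on an interval of length $H/4$. By (6.14) and (6.15), the $dh/h$ integral of $h^{-1}\sum W_i\Psi_h(t_i)$ over the retained $h$ is at most
$$CH^{-2}\log n\int\Psi_{2H}\le CE(H)\log n .$$
Similarly, the integral of $W$ is at most $CM_nH^{-1}\log n$. By Markov's inequality, some retained $h$ satisfies both bounds up to a constant factor. For this $h$,
$$S\le CE(H)\log n+C\nu M_n^2H^{-4}\log^3n,$$
which tends to zero by (6.13) and (4.1). □

**Proof of Theorem 4.1.** (i) Let $K$ be as in Lemma 6.6, and put $\varepsilon=\int_{K^c}\rho^2f$. This can be made arbitrarily small by the choice of $K$. By Lemmas 6.6 and 6.7, some grid has $\hat I\le I+C\varepsilon+o_p(1)$. Hence so does the selected grid.

By Lemma 6.6(b), the selected grid also has $P_n[\psi^21_K]=I-\varepsilon+o_p(1)$. Subtracting gives $P_n[\psi^21_{K^c}]\le C\varepsilon+o_p(1)$, and so
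$$P_n(\psi-\rho)^2\le C\varepsilon+o_p(1).$$
Thus $P_n(\psi-\rho)^2\to0$ and $\hat I\to I$ in probability. Apply Lemma 6.1(a) and (b).

(ii) Let $\mathcal S(n)$ be the set of $j$ for which $[2^{-j},2^{1-j})$ meets $[h_n^-,h_n^+]$. Since $\ell=0$, we can choose $n_r\uparrow\infty$ such that the sets $\mathcal S(n_r)$ are disjoint sets of positive integers and $|\mathcal S(n_r)|\le2^{-r}\log n_r$. Put
$$a_r=r/\log n_r,\qquad\Lambda_r=(\log n_r)/10,$$
and assume $\Lambda_r\ge1$. Let $\chi$ be the square of a smooth function, equal to $1$ on $[-6,6]$ and to $0$ off $[-7,7]$. Define
$$g_r(y)=g(y)+\Lambda_r^{-1}e^{-\Lambda_r|y|}\chi(y),\qquad f(x)=C_0\sum_r\sum_{j\in\mathcal S(n_r)}a_r2^{-j}\sum_{l=1}^3g_r(2^j|x|-c_l).$$
The summands have disjoint supports, and $\int g_r'^2/g_r$ is bounded in $r$. Since $\sum a_r|\mathcal S(n_r)|<\infty$, the normalized function $f$ is a compactly supported member of $\mathcal F$.

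Let $n=n_r$, and take any permitted grid, with $2^{-j}\le h<2^{1-j}$. Choose a point $2^{-j}c_l$ by (G), and let $t_p$ be the first knot to its right. Put $Q=(t_p,t_{p+1})$ and $\mu=a_rh^2$. On $[t_p,t_{p+2}]$ the density is proportional to $\exp(-\Lambda_r2^jx)$. Direct integration gives
$$PB_p\asymp\mu,\qquad PB_{p-1}\le C\mu,\qquad PB_{p+1}\le CP(Q)/\Lambda_r,$$
$$n^{-3/4}\le c\mu\Lambda_r^{-2}e^{-2\Lambda_r}\le P(Q)\le C\mu .$$
The support of $B_{p+1}$ has probability at most $2P(Q)$. So (6.2) gives $F_p\asymp P(Q)$, and the first three bounds carry over to $m_p$, $m_{p-1}$ and $m_{p+1}$.

Lemma 6.4(b) gives $u_p\ge c\mu$. For large $r$ we have $0<u_{p+1}<u_p$, since $Q$ is occupied and $u_{p+1}\ge u_p$ would imply $m_{p+1}\ge u_p/2$. By Lemma 6.4(a),
$$(1+|\lambda_p|)^2F_p\ge cu_pF_p/m_{p+1}\ge c\mu\Lambda_r .$$
As $F_p\le C\mu$, it follows that
$$P_n[\psi^21_Q]=h^{-2}\lambda_p^2F_p\ge ca_r\Lambda_r\to\infty, \tag{6.16}$$
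uniformly over the permitted grids.

Fix $K$ as in Lemma 6.6 with $\int_K\rho^2f>0$, and put $A=K\cup Q\cup(-Q)$. We check the hypotheses of Lemma 6.1(c) along $(n_r)$. For $|\sigma|\le1/2$, Lemma 6.6(b) bounds $P_n[(\rho-\sigma\psi)^21_K]$ away from zero. For $|\sigma|>1/2$, (6.16) and $P_n\rho^2\to I$ show that $P_n[(\rho-\sigma\psi)^21_Q]\to\infty$. This gives the first hypothesis.

On $K$ we have $\psi^2\le L^2/h^2=o(n)$. On $\pm Q$ we have $\psi^2=P_n[\psi^21_Q]/F_p$ with $F_p\ge cn^{-3/4}$. With (6.16), this gives the second hypothesis. Hence no rule is adaptive at $f$. □
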